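\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Consensus in Hierarchical Graphs and Sierpi\'nski Graphs:\\ One Short Proof for Both Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical graphs $\cH(n,k)$ and the Sierpi\'nski graphs $\cS(n,k)$, $k\ge3$, agree in order and size, yet consensus algorithms perform very differently on them. Qi, Zhang, Yi, and Li measured this difference by the algebraic connectivity, the largest Laplacian eigenvalue, and the first-order and second-order coherence, starting from two separately derived descriptions of the spectra. In this paper, we give one short, self-contained proof of their results for both families. We write the Laplacian matrix as a multiple of the identity plus a product of two matrices. Reversing the product splits the problem into blocks of order at most two and displays every eigenvalue with its multiplicity. The four exact coherence formulas are then cases of a single summation formula. The approximations for the extreme eigenvalues become explicit two-sided bounds. For the algebraic connectivity, the published approximations are correct up to a bounded factor, which converges to a limit other than one.
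\end{abstract}

\begin{IEEEkeywords}
Consensus, hierarchical graph, Sierpi\'nski graph, incidence matrix, Laplacian spectrum, convergence speed, delay robustness, network coherence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{greement} among agents that communicate only with their neighbors is a basic task in distributed computation and control. For linear consensus algorithms on a connected undirected graph, the Laplacian eigenvalues decide how fast agreement is reached, how much delay is tolerated~\cite{OlMu04}, and how far noise drives the agents apart~\cite{BaJoMiPa12}. Graphs with computable spectra therefore show most clearly how topology affects performance.

Qi, Zhang, Yi, and Li~\cite{QiZhYiLi19} compared two such families, the hierarchical graphs~\cite{BaCoDaFi09} and the Sierpi\'nski graphs~\cite{KlMi97}, both built from the complete graph $\cK_k$ with $k\ge3$. Their main result, Theorems 4.2--4.4 and 5.2--5.4 of~\cite{QiZhYiLi19}, evaluates the extreme eigenvalues and gives the two coherences in closed form. The proof runs separately for each family. It quotes a recursive description of the spectrum, truncates expansions of square roots to estimate the extreme eigenvalues, and solves a coupled pair of recurrences for the coherences.

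In this paper, we prove these six theorems together, without assuming anything about either spectrum. Both families grow by replacing each vertex with a clique and reattaching the old edges. The only information needed about the reattachment is the Gram matrix of these edges, which can be read off from the definitions. One exchange of matrix factors then yields both spectra, with no eigenvectors to extend and no exceptional eigenvalues to examine. The rest follows from the sum and product of the roots of one quadratic, which we never have to solve. The coherence formulas are recovered exactly. The eigenvalue approximations are proved as two-sided bounds, with a constant factor in the algebraic connectivity that we show cannot be removed.

\section{Consensus problems in a graph}

Throughout this section, $\cG$ is a connected undirected graph with $N$ vertices and $M$ edges.

\subsection{Matrix theory}

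Orient the edges of $\cG$ arbitrarily. The $M\times N$ \emph{incidence matrix} $B$ has one row per edge, with $1$ at its head, $-1$ at its tail, and zeros elsewhere. The Laplacian matrix is $L=B^\top B$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$. Eigenvalues are always listed with algebraic multiplicity. We use two textbook facts~\cite{HoJo13}.

\begin{itemize}
\item[(F1)] If $X$ is $m\times\ell$ and $Y$ is $\ell\times m$, with $m\ge\ell$, then the eigenvalues of $XY$ are those of $YX$ together with $m-\ell$ further zeros.
\item[(F2)] (Singular value decomposition.) There are orthogonal matrices $U$ and $V$ such that the only nonzero entries of $U^\top BV$ are the diagonal entries $\sqrt{\lambda_2},\ldots,\sqrt{\lambda_N}$.
\end{itemize}

\subsection{Consensus problems}

\subsubsection{Convergence and delay}
The system $\dot x(t)=-Lx(t)$ approaches consensus at the exponential rate $\lambda_2$, the algebraic connectivity. The delayed system $\dot x(t)=-Lx(t-\tau)$ reaches consensus from all initial states exactly when $0\le\tau<\pi/(2\lambda_N)$~\cite{OlMu04}.

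\subsubsection{Noise}
Let $w$ be standard white noise. The coherences $H_1(\cG)$ and $H_2(\cG)$ belong to the systems $\dot x=-Lx+w$ and $\ddot x=-Lx-L\dot x+w$, respectively. Each is the steady-state variance of $x_i-\frac1N\sum_jx_j$, averaged over $i$. We work with their standard spectral expressions~\cite{BaJoMiPa12,PaBa14}
\begin{equation}\label{coh}
H_1(\cG)=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i},\qquad
H_2(\cG)=\frac1{2N}\sum_{i=2}^N\frac1{\lambda_i^2}.
\end{equation}

\subsection{Related work}

Coherence was computed for tori in~\cite{BaJoMiPa12} and for fractal trees in~\cite{PaBa14}. The formulas proved below are due to Qi \emph{et al.}~\cite{QiZhYiLi19}, and we keep their idea of adding reciprocal eigenvalues in pairs by Vieta's formulas. They take the spectrum of the hierarchical graphs from Liu \emph{et al.}~\cite{LiDoQiZh15} and that of the Sierpi\'nski graphs from Marconi and Petri~\cite{MaPe97}. Spectra of rooted and hierarchical products were studied earlier in~\cite{GoMc78,BaCoDaFi09}.

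The method closest to ours treats clique insertion in a \emph{regular} graph by viewing the new graph as the line graph of a subdivision. Shirai applied this idea to the infinite Sierpi\'nski lattice~\cite{Sh02}, and Zhang, Chen, and Chen studied the finite operation~\cite{ZhChCh09}. Farrokhi \emph{et al.}~\cite[Thm.~2]{FaGhMaRa19} used it for a regular variant of the Sierpi\'nski graphs, combining a graph isomorphism, a Schur complement, and two applications of (F1). They also found the Laplacian spectrum of $\cS(2,k)$ by splitting that graph into cliques and a matching, and stated the case of general $n$ as a conjecture.

Thus the use of incidence matrices with (F1), and the splitting into cliques and a matching, are known ideas. Neither of our families is regular for $n\ge2$. Our contribution is a signed factorization of the Laplacian matrix that needs no regularity and allows the old edges to share endpoints, so that it covers both families at once. We then shorten the passage from the spectrum to the consensus quantities.

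\section{Network construction and properties}

Fix $k\ge3$. In both families, the vertices of generation $n\ge0$ are the $N_n=k^n$ words of length $n$ over $\{1,\ldots,k\}$. Generation $0$ is a single vertex, and generation $1$ is $\cK_k$.

\subsection{Hierarchical graphs}

\begin{definition}[\cite{BaCoDaFi09}]
For $n\ge1$, the edges of $\cH(n,k)$ are the pairs $\{ui,uj\}$, where $u$ has length $n-1$ and $i\ne j$ are letters, and the pairs $\{u1,v1\}$, where $\{u,v\}$ is an edge of $\cH(n-1,k)$.
\end{definition}

We call the edges of the second kind \emph{links}. They form a copy of $\cH(n-1,k)$.

\subsection{Sierpi\'nski graphs}

\begin{definition}[\cite{KlMi97}]
For $n\ge1$, the edges of $\cS(n,k)$ are the pairs $\{uij^t,uji^t\}$, where $i\ne j$ are letters, $0\le t<n$, and $u$ has length $n-1-t$. Here $j^t$ is the letter $j$ repeated $t$ times.
\end{definition}

In this family the \emph{links} are the edges with $t\ge1$. An endpoint $uij^t$ of a link determines $t$, the length of its final run of equal letters, and hence also $u$, $i$, and $j$. So the links form a matching.

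\subsection{Common structure}

Let $\cG_n$ stand for either $\cH(n,k)$ or $\cS(n,k)$. The edges of $\cG_n$ other than links form disjoint cliques $\{u1,\ldots,uk\}$, one for each vertex $u$ of $\cG_{n-1}$. Deleting the last letter of both endpoints maps the links bijectively onto the edges of $\cG_{n-1}$. By induction, $\cG_n$ is connected and has $k(k^n-1)/2$ edges. If $N$ and $M$ are the order and size of $\cG_{n-1}$, then
\begin{equation}\label{count}
c_n:=M-N+1=\frac{k-2}{2}\,(k^{n-1}-1),\qquad kN-(M+N)=c_n+k-1.
\end{equation}

Let $B$ be the incidence matrix of $\cG_{n-1}$, and let $C$ be the $M\times kN$ incidence matrix of the links of $\cG_n$, ordered and oriented in the same way. For hierarchical graphs, $C$ is $B$ with zero columns inserted, so $CC^\top=BB^\top$. For Sierpi\'nski graphs, the rows of $C$ have disjoint supports, so $CC^\top=2I$. In one formula,
\begin{equation}\label{gram}
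kI+CC^\top=qI+bBB^\top,\qquad
(q,b)=\begin{cases}(k,1)&\text{for }\cH(n,k),\\ (k+2,0)&\text{for }\cS(n,k).\end{cases}
\end{equation}
From here on, the families differ only in the pair $(q,b)$.

\section{Consensus algorithms in hierarchical graphs and Sierpi\'nski graphs}

We first determine the spectrum, then its two ends, and finally the sums in~\eqref{coh}.

\subsection{Spectra of Laplacian matrix}

Let $L_n$ be the Laplacian matrix of $\cG_n$, and let $\Psi_n$ be the multiset of its $k^n-1$ nonzero eigenvalues. In particular, $\Psi_0$ is empty.

\begin{lemma}\label{spec}
For $n\ge1$, the multiset $\Psi_n$ consists of $c_n+k-1$ copies of $k$, another $c_n$ copies of $q$, and, for each $\lambda\in\Psi_{n-1}$, the two roots of
\begin{equation}\label{quad}
p_\lambda(x)=x^2-(q+b\lambda)x+\lambda=x(x-q)+\lambda(1-bx).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $n=1$ this is the spectrum of $\cK_k$, so let $n\ge2$. Let $P$ be the $kN\times N$ matrix whose column $u$ is the indicator vector of the clique $\{u1,\ldots,uk\}$. Then $P^\top P=kI$. Also $CP=B$, because each link joins the cliques of the endpoints of its edge. The cliques contribute $kI-PP^\top$ to $L_n$ and the links contribute $C^\top C$, so
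\[
L_n=kI+\begin{pmatrix}C^\top&-P\end{pmatrix}\begin{pmatrix}C\\P^\top\end{pmatrix}.
\]
Exchange the two factors. By (F1), \eqref{count}, and~\eqref{gram}, the eigenvalues of $L_n$ are $c_n+k-1$ copies of $k$ together with the eigenvalues of
\[
kI+\begin{pmatrix}C\\P^\top\end{pmatrix}\begin{pmatrix}C^\top&-P\end{pmatrix}
=\begin{pmatrix}qI+bBB^\top&-B\\B^\top&0\end{pmatrix}.
\]
Conjugation by $\operatorname{diag}(U,V)$ replaces $B$ with its diagonal form (F2). The matrix then splits into one block
\[
\begin{pmatrix}q+b\lambda&-\sqrt\lambda\\ \sqrt\lambda&0\end{pmatrix}
\]
for each $\lambda\in\Psi_{n-1}$, one block $(q)$ for each of the $M-N+1=c_n$ zero rows of $U^\top BV$, and one block $(0)$ for its single zero column. The displayed block has characteristic polynomial $p_\lambda$.
\end{IEEEproof}

The two cases of Lemma~\ref{spec} are the recursions that~\cite{QiZhYiLi19} quotes from~\cite{LiDoQiZh15} and~\cite{MaPe97}. By Vieta's formulas, the roots $\mu,\nu$ of $p_\lambda$ satisfy
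\begin{equation}\label{vieta}
\frac1\mu+\frac1\nu=\frac q\lambda+b,\qquad \frac1{\mu\nu}=\frac1\lambda.
\end{equation}

\subsection{Convergence speed and delay robustness}

Write $\epsilon_n=\min\Psi_n$ and $\zeta_n=\max\Psi_n$.

\begin{theorem}\label{extreme}
Let $k\ge3$ and $n\ge1$. For $\cH(n,k)$,
\begin{equation}\label{extH}
\frac{k-1}{2k-1}\,k^{2-n}\le\epsilon_n\le k^{2-n},\qquad
1\le\zeta_n-(k-1)n\le1+\ln n.
\end{equation}
For $\cS(n,k)$,
\begin{equation}\label{extS}
\frac{k}{(k+2)^{n-1}}\le\epsilon_n\le\frac{k+1}{(k+2)^{n-1}},\qquad
\zeta_n=k+2\quad\text{if }n\ge2.
\end{equation}
In both families, $q^n\epsilon_n$ has a finite positive limit as $n\to\infty$.
\end{theorem}

\begin{IEEEproof}
We have $\epsilon_1=\zeta_1=k$. Let $n\ge2$. Since $k\in\Psi_{n-1}$, we have $\epsilon_{n-1}\le k$. Hence, for either pair $(q,b)$, the polynomial $p_{\epsilon_{n-1}}$ is positive at $0$ and negative at $1$ and at $k$. Its roots therefore satisfy $0<\mu_n<1$ and $\nu_n>k$. On $[0,\mu_n)$, equation~\eqref{quad} gives $p_\lambda\ge p_{\epsilon_{n-1}}>0$ for every $\lambda\in\Psi_{n-1}$. So $\epsilon_n=\mu_n$ by Lemma~\ref{spec}, and~\eqref{vieta} reads $1/\epsilon_n=q/\epsilon_{n-1}+b-1/\nu_n$. Telescoping gives
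\begin{equation}\label{rho}
\rho_n:=\frac{kq^{1-n}}{\epsilon_n}=1+k\sum_{j=2}^n\Bigl(b-\frac1{\nu_j}\Bigr)q^{1-j}.
\end{equation}
The factor $b-1/\nu_j$ lies in $(0,1)$ for hierarchical graphs and in $(-1/k,0)$ for Sierpi\'nski graphs. As $\sum_{j\ge2}q^{1-j}=1/(q-1)$, the sequence $\rho_n$ converges, and it stays in $[1,\frac{2k-1}{k-1}]$ and $[\frac k{k+1},1]$, respectively. This proves all claims about $\epsilon_n$.

For Sierpi\'nski graphs, the roots of each $p_\lambda$ in Lemma~\ref{spec} are positive and have sum $k+2$. The value $k+2$ itself occurs because $c_n>0$. Hence $\zeta_n=k+2$.

For hierarchical graphs, $p_\lambda(x)=0$ is equivalent to $\lambda=x-(k-1)-\frac{k-1}{x-1}$. The right-hand side is an increasing bijection from $(k,\infty)$ onto $(0,\infty)$, so it maps $\zeta_n$ to $\zeta_{n-1}$:
\[
\zeta_n=\zeta_{n-1}+k-1+\frac{k-1}{\zeta_n-1}.
\]
The last fraction is positive, so $\zeta_n\ge(k-1)n+1$ by induction. That fraction is then at most $1/n$, and $\sum_{j=2}^n1/j\le\ln n$ gives the upper bound.
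\end{IEEEproof}

Theorem~\ref{extreme} is the precise form of the statements $\zeta_n\approx(k-1)n$, $\epsilon_n\approx k^{2-n}$, and $\epsilon_n\approx k/(k+2)^{n-1}$ in~\cite[Thms.~4.2 and~5.2]{QiZhYiLi19}. In the first, the ratio of the two sides tends to one. The other two hold up to a constant factor and would be false as asymptotic equalities, since by~\eqref{rho} the ratio $\rho_n$ starts at $1$ and is strictly monotone.

\subsection{First-order and second-order coherence}

All four coherence formulas come from the next lemma.

\begin{lemma}\label{sum}
Let $f$ be a real function on $(0,\infty)$. Suppose there are constants $r>1$ and $s$ such that $f(\mu)+f(\nu)=rf(\lambda)+s$ whenever $p_\lambda$ has positive roots $\mu,\nu$. Put
\[
\alpha=s+\frac{k-2}{2}\bigl(f(k)+f(q)\bigr),\qquad \beta=(k-1)f(k)-\alpha.
\]
Then
\begin{equation}\label{master}
\sum_{\lambda\in\Psi_n}f(\lambda)=\alpha\,\frac{r^n-k^n}{r-k}+\beta\,\frac{r^n-1}{r-1},
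\end{equation}
where the first fraction means $nk^{n-1}$ if $r=k$.
\end{lemma}

\begin{IEEEproof}
Call the sum $F_n$. Then $F_0=0$, and Lemma~\ref{spec} and~\eqref{count} give
\[
F_n=rF_{n-1}+s(k^{n-1}-1)+(c_n+k-1)f(k)+c_nf(q)=rF_{n-1}+\alpha k^{n-1}+\beta.
\]
Summing two geometric series yields~\eqref{master}.
\end{IEEEproof}

\subsubsection{First-order coherence}
The function $1/x$ meets the hypothesis of Lemma~\ref{sum} as it stands.

\begin{theorem}\label{first}
For $k\ge3$ and $n\ge1$,
\begin{align}
H_1(\cH(n,k))&=\frac{(2n-1)k^n-2nk^{n-1}+1}{2k^{n+1}},\label{H1H}\\
H_1(\cS(n,k))&=\frac{(k^3+k-2)(k+2)^n-4k}{4k^{n+1}(k+1)(k+2)}-\frac{(k-2)(k+1)}{4k(k+2)}.\label{H1S}
\end{align}
Consequently, for fixed $k$ and $n\to\infty$,
\[
H_1(\cH(n,k))\sim\frac{k-1}{k^2}\log_kN_n,\qquad
H_1(\cS(n,k))\sim\frac{k^3+k-2}{4k(k+1)(k+2)}\,N_n^{\log_k(k+2)-1}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\Lambda_n=\sum_{\lambda\in\Psi_n}1/\lambda$. By~\eqref{vieta}, Lemma~\ref{sum} applies to $f(x)=1/x$ with $r=q$ and $s=b$. For hierarchical graphs, $\alpha=2(k-1)/k$ and $\beta=-(k-1)/k$, so
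\begin{equation}\label{LH}
\Lambda_n=\frac{2n(k-1)k^{n-1}-k^n+1}{k}.
\end{equation}
For Sierpi\'nski graphs, $\alpha=(k-2)(k+1)/(kq)$ and $\beta=2/q$, so
\begin{equation}\label{LS}
\Lambda_n=\frac\alpha2(q^n-k^n)+\frac{\beta}{k+1}(q^n-1)
=\frac{k^3+k-2}{2kq(k+1)}\,q^n-\frac{(k-2)(k+1)}{2kq}\,k^n-\frac2{q(k+1)}.
\end{equation}
Division by $2k^n$ gives~\eqref{H1H} and~\eqref{H1S}. The asymptotic forms are their leading terms, since $n=\log_kN_n$ and $q^n=N_n^{\log_kq}$.
\end{IEEEproof}

The logarithmic growth in hierarchical graphs is thus the case $r=k$ of~\eqref{master}, and the power law in Sierpi\'nski graphs is the case $r>k$.

\subsubsection{Second-order coherence}
The function $1/x^2$ meets the same hypothesis after a multiple of $1/x$ is added, so no coupled recurrence arises.

\begin{theorem}\label{second}
For $k\ge3$ and $n\ge1$,
\begin{align}
H_2(\cH(n,k))={}&\frac{(4k+6)k^{2n}+(k^2-5k-6)k^n+k-k^2}{2k^{n+3}(k+1)}-\frac{2n(k-1)}{k^3},\label{H2H}\\
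H_2(\cS(n,k))={}&h(k)\frac{(k+2)^{2n}}{k^n}+\frac{(k^3+k-2)(k+2)^{n-2}}{2k^{n+1}(k+1)^2}\nonumber\\
&-\frac{(k-2)(k^3+4k^2+4k+2)}{2k^2(k+2)^2(k^2+3k+4)}-\frac{7k^2+13k+2}{2k^{n+1}(k+1)^2(k+2)^2(k+3)},\label{H2S}
\end{align}
where
\[
h(k)=\frac{(k-1)(k^5+7k^4+16k^3+28k^2+26k+12)}{2k^2(k+1)^2(k+2)^2(k+3)(k^2+3k+4)}.
\]
Consequently, for fixed $k$ and $n\to\infty$,
\[
H_2(\cH(n,k))\sim\frac{2k+3}{k^3(k+1)}\,N_n,\qquad
H_2(\cS(n,k))\sim h(k)\,N_n^{2\log_k(k+2)-1}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\Gamma_n=\sum_{\lambda\in\Psi_n}1/\lambda^2$, and take
\[
f(x)=\frac1{x^2}+\frac\gamma x,\qquad \gamma=\frac{2(qb-1)}{q(q-1)}.
\]
By~\eqref{vieta},
\[
f(\mu)+f(\nu)=\Bigl(\frac q\lambda+b\Bigr)^2-\frac2\lambda+\gamma\Bigl(\frac q\lambda+b\Bigr)=q^2f(\lambda)+b(b+\gamma).
\]
So Lemma~\ref{sum}, with $r=q^2$ and $s=b(b+\gamma)$, evaluates $\Gamma_n+\gamma\Lambda_n$. It remains to substitute the constants.

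For hierarchical graphs, $\gamma=2/k$ and $f(k)=3/k^2$. Hence $\alpha=(k-1)(k+6)/k^2$, $\beta=-(k-1)(k+3)/k^2$, and
\[
\Gamma_n=\frac{k+6}{k^3}(k^{2n}-k^n)-\frac{k+3}{k^2(k+1)}(k^{2n}-1)-\frac2k\Lambda_n.
\]
Inserting~\eqref{LH} and dividing by $2k^n$ gives~\eqref{H2H}.

For Sierpi\'nski graphs, $s=0$ and
\[
\gamma=-\frac2{q(k+1)},\qquad f(k)=\frac{k^2+k+2}{k^2q(k+1)},\qquad f(k)+f(q)=\frac{2(k^2+2)}{k^2q^2}.
\]
Hence $\Gamma_n=A(q^{2n}-k^n)+A'(q^{2n}-1)+\frac{2}{q(k+1)}\Lambda_n$, where
\[
A=\frac{\alpha}{q^2-k}=\frac{(k-2)(k^2+2)}{k^2q^2(k^2+3k+4)},\qquad
A'=\frac{\beta}{q^2-1}=\frac{3k^2+k+2}{kq^2(k+1)^2(k+3)}.
\]
Inserting~\eqref{LS} gives
\[
\Gamma_n=(A+A')q^{2n}+\frac{k^3+k-2}{kq^2(k+1)^2}\,q^n-\Bigl(A+\frac{k-2}{kq^2}\Bigr)k^n-\Bigl(A'+\frac4{q^2(k+1)^2}\Bigr).
\]
After the fractions in each bracket are added and the result is divided by $2k^n$, these are the four terms of~\eqref{H2S}, in order. In particular, $A+A'=2h(k)$. The asymptotic forms are again the leading terms.
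\end{IEEEproof}

As $k^3+k-2=(k-1)(k^2+k+2)$, Theorems~\ref{first} and~\ref{second} give exactly the formulas of~\cite[Thms.~4.3, 4.4, 5.3, and~5.4]{QiZhYiLi19}.

\subsubsection{Analysis}
The proof traces the difference in performance to the Gram matrix in~\eqref{gram}. When all links at a clique meet in one vertex, $q=k$ and $b=1$. When the links form a matching, $q=k+2$ and $b=0$. Each generation divides the algebraic connectivity by a factor tending to $q$, and $q$ also sets the growth rate $r$ in~\eqref{master}. For large $n$, hierarchical graphs therefore converge faster and are less sensitive to noise. In exchange, the term $b\lambda$ in~\eqref{quad} makes their largest eigenvalue unbounded. Their delay margin tends to zero, whereas that of Sierpi\'nski graphs equals $\pi/(2k+4)$ for all $n\ge2$.

\section{Conclusion}

Hierarchical graphs and Sierpi\'nski graphs are two ways of reattaching edges after every vertex has been replaced with a clique. For all $k\ge3$, one factorization of the Laplacian matrix gave both spectra, one telescoping sum bounded both algebraic connectivities, and one summation formula gave the four coherences. The largest eigenvalues were read from the same quadratic. This recovers the exact results of Qi, Zhang, Yi, and Li from the definitions of the graphs and two textbook facts about matrices, and replaces their approximations with bounds valid in every generation.

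\end{document}
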